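# Step-size thresholds and convergence rates for a reflected forward-backward splitting method with arbitrary momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reflected-forward–backward method with momentum of Izuchukwu, Amilo, Sadri, Yao and Yao. It is applied to a solvable inclusion governed by a maximal monotone operator and a monotone $\mathcal L$-Lipschitz operator in a real Hilbert space. The known weak convergence theorem requires a step size $\sigma<1/(4\mathcal L)$ and a momentum parameter $\varrho<1/8$. We prove weak convergence for every $\varrho\ge0$, with a last-iterate residual of order $o(i^{-1/2})$, whenever $\sigma\mathcal L$ lies below an explicit bound larger than $1/3$. This bound is the exact worst-case threshold for $\varrho\le\varrho_0\approx1.419$, and it is within $1.5\%$ of that threshold for all $\varrho$. For $0<\varrho\le1$ it exceeds $1/2$, the value at which the method without momentum fails. For affine forward operators we find the exact threshold for every $\varrho$. For $\varrho\ge3$ we show that the general threshold is strictly smaller than the affine one, by an amount of exact order $\varrho^{-2}$.

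**MSC:** 47H05, 47J25, 49J40, 65K15

**Keywords:** Reflected-forward–backward method; Momentum term; Monotone inclusion; Sharp step size; Last-iterate rate

## 1. Introduction

Let $\mathcal V$ be a real Hilbert space, let $\mathcal J:\mathcal V\to2^{\mathcal V}$ be maximal monotone, and let $\mathcal K:\mathcal V\to\mathcal V$ be monotone and $\mathcal L$-Lipschitz. We consider the problem

$$\text{find } e\in\mathcal V\text{ such that }0\in(\mathcal J+\mathcal K)e.\tag{1.1}$$

Composite convex minimization, convex–concave saddle point problems and monotone variational inequalities all lead to (1.1).

The forward–backward method [1] can fail for (1.1) when $\mathcal K$ is not cocoercive. Tseng [2] removed this difficulty by evaluating $\mathcal K$ twice per iteration. One evaluation suffices for the forward-reflected-backward method of Malitsky and Tam [3],

$$m_{i+1}=(I_{\mathcal V}+\sigma\mathcal J)^{-1}(m_i-2\sigma\mathcal Km_i+\sigma\mathcal Km_{i-1}),\tag{1.2}$$

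which converges weakly for $\sigma\mathcal L<1/2$. One also suffices for the reflected-forward–backward method

$$m_{i+1}=(I_{\mathcal V}+\sigma\mathcal J)^{-1}\big(m_i-\sigma\mathcal K(2m_i-m_{i-1})\big).\tag{1.3}$$

Weak convergence of (1.3) for $\sigma\mathcal L<\sqrt2-1$ is due to Malitsky [4] for variational inequalities and to Cevher and Vũ [5] for (1.1). Last-iterate rates of order $O(i^{-1/2})$ were obtained in [6,7]. Shehu [8] recently showed, using planar rotations, that (1.2) and (1.3) can fail whenever $\sigma\mathcal L\ge1/2$. Other modifications of (1.3) include an averaged scheme for mixed variational inequalities with $\sigma\mathcal L<1$ [9], and accelerated schemes whose iterates converge for $\sigma\mathcal L<1/2$ [10,11].

Izuchukwu, Amilo, Sadri, Yao and Yao [12] added to (1.3) a momentum term built from a running average of the iterates (Algorithm 3.2 below). Their Theorem 3.4 gives weak convergence when $\sigma\mathcal L<1/4$ and, for some $\epsilon>1$,

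$$0\le\varrho<\min\Big\{\tfrac12\sqrt{\sigma\mathcal L(1-4\sigma\mathcal L)},\ \frac{1-4\sigma^2\mathcal L^2}{4\sigma^2\mathcal L^2},\ \frac{1-\sigma\mathcal L(1+\sqrt2)}{\epsilon+\sigma\mathcal L(1+\sqrt2)}\Big\}.$$

This forces $\varrho<1/8$, and the step-size range is smaller than the one known without momentum. Convergence rates are left open in [12].

We analyze the same algorithm under the same assumptions on the operators. The case $\varrho=0$ is included, but our subject is $\varrho>0$. With the explicit numbers $\tau_-(\varrho)$ and $\tau_+(\varrho)$ of Definition 2.3, we prove the following for solvable problems (1.1).

1. For every $\varrho\ge0$ and $\sigma\mathcal L<\tau_-(\varrho)$, the iterates converge weakly and the last-iterate residual is $o(i^{-1/2})$. Convergence is linear under an error bound. If $\mathcal K$ is affine, $\sigma\mathcal L<\tau_+(\varrho)$ suffices (Theorem 3.6).
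2. Convergence can fail for linear operators when $\sigma\mathcal L\ge\tau_+(\varrho)$. Moreover, $\tau_-=\tau_+$ for $\varrho\le\varrho_0\approx1.419$, and $\tau_-\ge0.985\,\tau_+$ for all $\varrho$ (Theorem 4.1).
3. For $\varrho\ge3$, a nonlinear problem has a nonconstant periodic orbit with $\sigma\mathcal L<\tau_+(\varrho)$. Thus linear problems do not determine the threshold in this range (Theorem 4.2).
4. For $0<\varrho\le1$ the threshold exceeds $1/2$. The steps that work for all problems and all $\varrho$ are exactly those with $\sigma\mathcal L\le1/3$ (Corollary 5.1).

The proof uses frequency-domain multipliers in the tradition of Zames and Falb [13]; see [14,15] for their use with first-order methods. Last-iterate analyses such as [6,7,11] compare $\mathcal K$ at the reflected point with $\mathcal K$ at the iterate. Our main device is to compare it instead with $\mathcal K$ at a two-sided geometric average of the trajectory, whose width is tuned to $\varrho$.

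## 2. Preliminaries

We use two standard results; see [16].

**Lemma 2.1.** *If $\mathcal A_1,\mathcal A_2$ are maximal monotone and $\operatorname{dom}\mathcal A_1\cap\operatorname{int}\operatorname{dom}\mathcal A_2\neq\emptyset$, then $\mathcal A_1+\mathcal A_2$ is maximal monotone. In particular, $\mathcal J+\mathcal K$ is maximal monotone. The graph of a maximal monotone operator is sequentially closed in the weak $\times$ strong topology.*

**Lemma 2.2 (Opial).** *Let $Z\subset\mathcal V$ be nonempty. Suppose that $\|m_i-e\|$ converges for every $e\in Z$ and that every weak sequential cluster point of $\{m_i\}$ lies in $Z$. Then $\{m_i\}$ converges weakly to a point of $Z$.*

On bounded two-sided sequences in $\mathcal V$, define

$$(Ux)_i=x_{i-1},\qquad \Delta=1-U,\qquad\Lambda=(1-U^{-1})\Delta=2-U-U^{-1}.$$

Write $\|x\|_2^2=\sum_i\|x_i\|^2$. For square-summable $v$, let $\hat v(u)=\sum_iv_iu^i$ for $|u|=1$, with values in the complexification of $\mathcal V$. Then $U$ becomes multiplication by $u$, and $\Lambda$ becomes multiplication by

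$$t=|1-u|^2\in[0,4].$$

Integrals are taken over the unit circle with normalized measure.

For $\lambda\ge0$, write $\lambda=r/(1-r)^2$ with $r\in[0,1)$. Then $W=(1+\lambda\Lambda)^{-1}$ is convolution with the symmetric probability weights

$$W_j=\frac{1-r}{1+r}\,r^{|j|},\qquad j\in\mathbb Z.\tag{2.1}$$

For $\varrho\ge0$ put $\theta=\varrho/(1+\varrho)$ and $k=\varrho(1+\varrho)$, and define

$$g(t)=\frac1{1+\varrho}+\frac{\varrho(1+2\varrho)}{1+kt},\qquad
\chi(t)=\begin{cases}\sqrt{t(4-t)},&0\le t\le1+\sqrt3,\\[2pt] 2\sqrt{1+2t}/t,&1+\sqrt3\le t\le4.\end{cases}$$

The function $g$ is positive and nonincreasing, $tg(t)$ is increasing, and

$$g(2+s)=1+\frac{\theta^2(1-\theta-s)}{1+\theta^2+\theta s},\qquad g(4)=1-\frac{\varrho^2}{(1+\varrho)(1+2\varrho)}.\tag{2.2}$$

The function $F(s)=\frac1{2s}+2s+\frac12\sqrt{s^{-2}+8}$ decreases on $(0,\frac12]$ and tends to $\infty$ at $0$. Hence the equation

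$$1+2\varrho=F\Big(\frac k{1+2k}\Big)\tag{2.3}$$

has a unique positive root $\varrho_0$, and its left side is at most its right side for $0<\varrho\le\varrho_0$. Substitution gives $1.41<\varrho_0<1.42$.

**Definition 2.3.** Set

$$\tau_+(\varrho)=\min_{0<t\le4}\frac{g(t)}{\chi(t)},\qquad
\tau_-(\varrho)=\begin{cases}\displaystyle\min_{0<t<4}\frac{g(t)}{\sqrt{t(4-t)}},&0\le\varrho\le\varrho_0,\\[10pt]
\displaystyle\frac{\nu_\varrho(1+4k)\,g(4)}{(1+3k)^2+\nu_\varrho^2},&\varrho>\varrho_0,\end{cases}$$

where $\nu_\varrho=\min\big\{1+3k,\ \sqrt{(1+2\varrho)k(1+2k)-k^2}\,\big\}$.

The momentum step and the reflection will be represented by

$$D(u)=\frac{1-u}{1+\varrho}+\frac{\theta(1-u)}{1-\theta u},\qquad E(u)=2u-u^2.$$

**Lemma 2.4.** *For $|u|=1$ and $t=|1-u|^2$,*

$$\operatorname{Re}D(u)=\tfrac t2\,g(t),\qquad \operatorname{Re}E(u)=1+t-\tfrac{t^2}2,\qquad
\min_{\operatorname{Re}b\ge0,\ |b|\le1}\operatorname{Re}\big(bE(u)\big)=-\tfrac t2\,\chi(t).$$

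*Moreover, $\sqrt{t(4-t)}\le\chi(t)\le\min\{2,\ 2\sqrt{1+2t}/t\}$ for $0<t\le4$.*

**Proof.** Put $z=1-u$. Then $\operatorname{Re}z=t/2$, $|1+\varrho z|^2=1+kt$ and $D=\frac z{1+\varrho}+\frac{\varrho z}{1+\varrho z}$. This gives the first formula.

Next, $E=1+tu$. This gives the second formula, together with $|E|^2=1+2t$ and $|\operatorname{Im}E|=\frac t2\sqrt{t(4-t)}$. The minimum equals $-|\operatorname{Im}E|$ if $\operatorname{Re}E\ge0$, that is, if $t\le1+\sqrt3$. Otherwise it equals $-|E|$. The bounds on $\chi$ follow from $|\operatorname{Im}E|\le|E|$ and from $t^2\ge1+2t$ for $t\ge1+\sqrt3$. □

**Lemma 2.5.** *For every $\varrho\ge0$ there are $\lambda\ge0$ and $\nu>0$ such that $g\ge\tau_-(\varrho)\,\psi_{\lambda,\nu}$ on $[0,4]$, where*

$$\psi_{\lambda,\nu}(t)=\frac1\nu\Big(1+2\lambda+\frac{\lambda^2+\nu^2}{1+\lambda t}\Big).$$

**Proof.** For $\varrho=0$ take $\lambda=0$ and $\nu=1$. For $\varrho>0$ we have

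$$\frac{g(t)}{\psi_{k,\nu}(t)}=\frac{\nu}{(1+\varrho)(1+2k)}\cdot\frac{t+1/k+1+2\varrho}{t+1/k+A_\nu},\qquad A_\nu=\frac{k^2+\nu^2}{k(1+2k)}.\tag{2.4}$$

If $\varrho>\varrho_0$, take $\lambda=k$ and $\nu=\nu_\varrho$. Then $A_\nu\le1+2\varrho$, so (2.4) is nonincreasing in $t$. Its value at $t=4$ is $\tau_-(\varrho)$.

Now let $0<\varrho\le\varrho_0$. For $\lambda\in[0,k]$, let $R$ be the positive root of $R^2=(1+2\lambda)R+2\lambda^2$, and set

$$\nu=\sqrt{R^2-\lambda^2},\qquad t_\lambda=2+2\lambda/R\in[2,4),\qquad\psi_\lambda=\psi_{\lambda,\nu}.$$

Then $1+\lambda t_\lambda=R$, and therefore

$$\psi_\lambda(t_\lambda)=\frac{1+2\lambda+R}\nu=\frac{2\nu}R=\sqrt{t_\lambda(4-t_\lambda)}.\tag{2.5}$$

The number $(g/\psi_\lambda)'(t_\lambda)$ depends continuously on $\lambda$. It is negative at $\lambda=0$, because $\psi_0\equiv2$. At $\lambda=k$ we have $A_\nu=F(k/(1+2k))\ge1+2\varrho$, so it is nonnegative by (2.4). Choose $\lambda\in(0,k]$ at which it vanishes, and put $c=g(t_\lambda)/\psi_\lambda(t_\lambda)$. By (2.5), $c\ge\tau_-(\varrho)$.

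The function $g-c\psi_\lambda$ has the form $c_0+\frac{c_1}{t+1/k}-\frac{c_2}{t+1/\lambda}$ with $c_1,c_2>0$. It vanishes at $t_\lambda$ together with its derivative. Consequently

$$g(t)-c\psi_\lambda(t)=\frac{c_1(t-t_\lambda)^2}{(t_\lambda+1/k)^2}\Big(\frac1{t+1/k}-\frac1{t+1/\lambda}\Big)\ge0.\qquad\square$$

## 3. Description of the method and its convergence analysis

**Assumption 3.1.**

(a) $\mathcal J$ is maximal monotone.

(b) $\mathcal K$ is monotone and $\mathcal L$-Lipschitz on $\mathcal V$, with $\mathcal L>0$.

(c) $Z=(\mathcal J+\mathcal K)^{-1}(0)\ne\emptyset$.

**Algorithm 3.2** ([12]). Fix $\sigma>0$, $\varrho\ge0$ and $m_0,m_1,q_1\in\mathcal V$. For $i\ge1$ compute

$$\begin{cases}w_i=\frac1{1+\varrho}m_i+\frac\varrho{1+\varrho}q_i,\\ n_i=2m_i-m_{i-1},\\ m_{i+1}=(I_{\mathcal V}+\sigma\mathcal J)^{-1}(w_i-\sigma\mathcal Kn_i),\\ q_{i+1}=\frac1{1+\varrho}m_{i+1}+\frac\varrho{1+\varrho}q_i.\end{cases}$$

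Put $\tau=\sigma\mathcal L$. Our step-size condition is

$$\tau<\tau_-(\varrho),\qquad\text{or}\qquad\mathcal K\text{ is affine and }\tau<\tau_+(\varrho).\tag{3.1}$$

In this section, $C$ denotes a constant that depends only on $\varrho$ and $\tau$ and may change from line to line.

Let $y_i=m_i-q_i$. For $i\ge2$ define

$$d_i=m_i-w_{i-1},\qquad b_i=\sigma\mathcal Kn_{i-1},\qquad a_i=-d_i-b_i,\qquad\xi_i=a_i+\sigma\mathcal Km_i.$$

Then $a_i\in\sigma\mathcal Jm_i$ and $\xi_i\in\sigma(\mathcal J+\mathcal K)m_i$. The algorithm gives

$$y_i=\varrho\,\Delta q_i=\theta(y_{i-1}+\Delta m_i),\qquad d_i=\frac{\Delta m_i}{1+\varrho}+y_i,\qquad n_{i-1}=m_i-\Delta^2m_i.\tag{3.2}$$

For $i\ge2$ and $2\le I\le T$ set

$$S_i=\|\Delta m_i\|^2+\|\Delta m_{i-1}\|^2+\|y_i\|^2,\qquad Q_{I,T}=S_I+\sum_{i=I+1}^T\|\Delta^2m_i\|^2.$$

By (3.2), $\|\xi_i\|^2\le CS_i$. The first lemma reduces the analysis to a bound on the second differences.

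**Lemma 3.3.** *Let Assumption 3.1 hold, and let $\sigma>0$ be arbitrary. For $e\in Z$ and $2\le I\le T$,*

$$S_T\le CQ_{I,T},\tag{3.3}$$

$$\|m_T-e\|^2+\sum_{i=I}^TS_i\le C\big(\|m_I-e\|^2+Q_{I,T}\big).\tag{3.4}$$

*If $\sum_i\|\Delta^2m_i\|^2<\infty$, then $\{m_i\}$ converges weakly to a point of $Z$.*

**Proof.** Let $h_i=y_i-\varrho\Delta m_i$ and $\gamma=\varrho+\frac1{1+\varrho}$. By (3.2),

$$h_i=\theta h_{i-1}-\varrho\theta\,\Delta^2m_i,\qquad d_i=\gamma\Delta m_i+h_i.$$

Since $\theta<1$, it follows that

$$\sum_{i=I}^T\big(\|h_i\|^2+\|\Delta^2m_i\|^2\big)\le CQ_{I,T}.\tag{3.5}$$

The vector $\varepsilon_i=\xi_i+\gamma\Delta m_i$ satisfies $\|\varepsilon_i\|\le\|h_i\|+\tau\|\Delta^2m_i\|$. For $i\ge3$, monotonicity of $\mathcal J+\mathcal K$ gives $\langle\Delta\xi_i,\varepsilon_i-\xi_i\rangle\ge0$. Hence

$$\|\xi_i\|^2-\|\xi_{i-1}\|^2\le2\langle\Delta\xi_i,\varepsilon_i\rangle-\|\Delta\xi_i\|^2\le\|\varepsilon_i\|^2.$$

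Summing gives $\|\xi_T\|^2\le CQ_{I,T}$. Now (3.3) follows from (3.5) and the identities

$$\Delta m_T=(\varepsilon_T-\xi_T)/\gamma,\qquad\Delta m_{T-1}=\Delta m_T-\Delta^2m_T,\qquad y_T=h_T+\varrho\Delta m_T.$$

For (3.4), define

$$\Phi_i=\frac{\|m_i-e\|^2}{1+\varrho}+\varrho\|q_i-e\|^2,\qquad B_i=\langle b_i-\sigma\mathcal Ke,\Delta m_i\rangle,\qquad V_i=\Phi_i+2B_i.$$

Since $\langle y_i,m_i-e\rangle=\varrho\langle\Delta q_i,q_i-e\rangle+\|y_i\|^2$, we obtain from (3.2) that

$$2\langle d_i,m_i-e\rangle\ge\Phi_i-\Phi_{i-1}+\frac{\|\Delta m_i\|^2}{1+\varrho}.\tag{3.6}$$

Monotonicity gives $\langle a_i+\sigma\mathcal Ke,m_i-e\rangle\ge0$ and $\langle b_i-\sigma\mathcal Ke,n_{i-1}-e\rangle\ge0$. Thus, for $i\ge3$,

$$\langle d_i,m_i-e\rangle\le-\langle b_i-\sigma\mathcal Ke,\Delta^2m_i\rangle=B_{i-1}-B_i+\langle\Delta b_i,\Delta m_{i-1}\rangle.\tag{3.7}$$

Also $\langle\Delta a_i,\Delta m_i\rangle\ge0$, so

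$$\langle\Delta b_i,\Delta m_{i-1}\rangle\le\|\Delta d_i\|\,\|\Delta m_i\|+\tau\|\Delta n_{i-1}\|\,\|\Delta^2m_i\|.\tag{3.8}$$

Here $\Delta d_i=\gamma\Delta^2m_i+\Delta h_i$ and $\Delta n_{i-1}=\Delta m_i-\Delta^2m_i+\Delta^2m_{i-1}$. Combining (3.6)–(3.8) with Young's inequality gives

$$V_i+\frac{\|\Delta m_i\|^2}{2(1+\varrho)}\le V_{i-1}+C\delta_i,\qquad\delta_i=\sum_{j=i-1}^i\big(\|h_j\|^2+\|\Delta^2m_j\|^2\big).\tag{3.9}$$

Since $|B_i|\le\tau(\|m_i-e\|+\|\Delta^2m_i\|)\|\Delta m_i\|$, we have

$$\frac{\|m_i-e\|^2}{2(1+\varrho)}-CS_i\le V_i\le C\big(\|m_i-e\|^2+S_i\big).$$

Moreover, $S_i\le C(\|\Delta m_i\|^2+\delta_i)$. Summing (3.9) and using (3.3) and (3.5) proves (3.4).

Finally, suppose that $\sum\|\Delta^2m_i\|^2<\infty$. Then $\{m_i\}$ is bounded, $S_i\to0$ and $\sum\delta_i<\infty$. The sequence $V_i$ is bounded below, so it converges by (3.9). As $B_i\to0$ and $y_i\to0$, we have $V_i-\gamma\|m_i-e\|^2\to0$. Hence $\|m_i-e\|$ converges. Since $\xi_i\to0$, Lemma 2.1 places every weak sequential cluster point in $Z$, and Lemma 2.2 applies. □

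The step-size condition enters through the next lemma.

**Lemma 3.4.** *Let Assumption 3.1 and (3.1) hold. There are $\lambda\ge0$ and $\eta>0$, depending only on $\varrho$, $\tau$ and the case of (3.1), with the following property. If $x$ is a two-sided sequence with $\Delta x$ finitely supported, and if $p=(1+\lambda\Lambda)^{-1}x$ and $f=\Lambda p$, then*

$$\sum_{i\in\mathbb Z}\big\langle(D(U)x)_i+\sigma\mathcal K\big((E(U)x)_i\big),f_i\big\rangle\ge\eta\|\Lambda x\|_2^2.\tag{3.10}$$

**Proof.** Put $v=\Delta x$, so that $\|\Lambda x\|_2^2=\int t\|\hat v\|^2$. By (2.1), $\Delta p$ and $f$ decay geometrically, which justifies the summations by parts below. Parseval's identity and Lemma 2.4 give

$$\sum_i\langle(D(U)x)_i,f_i\rangle=\sum_i\langle(D(U)v)_i,(Wv)_i\rangle=\int\frac{g(t)}{2(1+\lambda t)}\,t\|\hat v\|^2.\tag{3.11}$$

*Case 1: $\tau<\tau_-(\varrho)$.* Take $\lambda,\nu$ from Lemma 2.5. Monotonicity of $\mathcal K$ along the averaged sequence $p$ gives

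$$\sum_i\langle\mathcal Kp_i,f_i\rangle=\sum_i\langle\mathcal Kp_i-\mathcal Kp_{i-1},p_i-p_{i-1}\rangle\ge0.$$

By Lipschitz continuity, therefore,

$$\sum_i\big\langle\sigma\mathcal K\big((E(U)x)_i\big),f_i\big\rangle\ge-\frac\tau2\Big(\frac1\nu\|E(U)x-p\|_2^2+\nu\|f\|_2^2\Big).\tag{3.12}$$

We have $E(U)=1+U\Lambda$, $x-p=\lambda f$ and $\Lambda x=(1+\lambda\Lambda)f$. Hence

$$E(U)x-p=(1+2\lambda)Uf-\lambda U^2f.$$

Furthermore,

$$|1+2\lambda-\lambda u|^2=(1+2\lambda)(1+\lambda t)+\lambda^2,\qquad\|\hat f\|^2=\frac{t\|\hat v\|^2}{(1+\lambda t)^2}.$$

Adding (3.11) and (3.12) shows that the left side of (3.10) is at least

$$\int\frac{g(t)-\tau\psi_{\lambda,\nu}(t)}{2(1+\lambda t)}\,t\|\hat v\|^2.$$

By Lemma 2.5, the fraction has a positive minimum $\eta$ on $[0,4]$.

*Case 2: $\mathcal K$ is affine and $\tau<\tau_+(\varrho)$.* Take $\lambda=0$, and let $\mathcal B$ be the linear part of $\sigma\mathcal K$. The numerical range of its complexification lies in $\{b:\operatorname{Re}b\ge0,\ |b|\le\tau\}$. By Lemma 2.4,

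$$\sum_i\big\langle\sigma\mathcal K\big((E(U)x)_i\big),f_i\big\rangle=\int\operatorname{Re}\big(E(u)\langle\mathcal B\hat v,\hat v\rangle\big)\ge-\frac\tau2\int\chi(t)\,t\|\hat v\|^2.$$

Thus (3.10) holds with $\eta=\frac12\min_{[0,4]}(g-\tau\chi)>0$. □

**Lemma 3.5.** *Under Assumption 3.1 and (3.1), $Q_{I,T}\le C(S_I+S_T)$ for all $2\le I\le T$.*

**Proof.** We may assume $I<T$. Freeze the trajectory outside $[I,T]$ by setting

$$x_i=m_{\pi(i)},\qquad\tilde a_i=a_{\pi(i)},\qquad\pi(i)=\min\{\max\{i,I\},T\}.$$

Then $\tilde a_i\in\sigma\mathcal Jx_i$ for all $i\in\mathbb Z$. Let $p,f$ be as in Lemma 3.4. If $\lambda>0$, then $f=(x-Wx)/\lambda$, and (2.1) gives

$$\sum_i\langle\tilde a_i,f_i\rangle=\frac1{2\lambda}\sum_{i,j}W_{i-j}\langle\tilde a_i-\tilde a_j,x_i-x_j\rangle\ge0.$$

The double sum converges absolutely, because $\sum_i\|x_i-x_{i-j}\|\le|j|\sum_i\|\Delta x_i\|$. If $\lambda=0$, the left side equals $\sum_i\langle\Delta\tilde a_i,\Delta x_i\rangle\ge0$. In both cases Lemma 3.4 yields

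$$\eta\|\Lambda x\|_2^2\le\sum_i\langle z_i,f_i\rangle,\qquad z_i=(D(U)x)_i+\tilde a_i+\sigma\mathcal K\big((E(U)x)_i\big).\tag{3.13}$$

To estimate $z$, write $D(U)x=\Delta x/(1+\varrho)+\tilde y$, where $\tilde y_i=\theta(\tilde y_{i-1}+\Delta x_i)$ and $\tilde y_i=0$ for $i\le I$. By (3.2),

$$\tilde y_i=y_i-\theta^{i-I}y_I\quad(I\le i\le T),\qquad\tilde y_i=\theta^{i-T}\tilde y_T\quad(i\ge T).$$

The point $(E(U)x)_i=2x_{i-1}-x_{i-2}$ equals $m_I$ for $i\le I+1$, equals $n_{i-1}$ for $I+2\le i\le T+1$, and equals $m_T$ for $i\ge T+2$. Using $d_i+a_i+b_i=0$, we find

$$\begin{aligned}
z_i&=\xi_I&&(i\le I),\\
\|z_i\|&\le\theta^{i-I}\|y_I\|+\tau\|\Delta m_I\|\mathbf 1_{\{i=I+1\}}&&(I<i\le T),\\
\|z_i-\xi_T\|&\le\theta^{i-T}(\|y_I\|+\|y_T\|)+\tau\|\Delta m_T\|\mathbf 1_{\{i=T+1\}}&&(i>T).
\end{aligned}$$

Thus $z_i=\xi_I\mathbf 1_{\{i\le I\}}+\xi_T\mathbf 1_{\{i>T\}}+z_i'$, where $\|z'\|_2^2\le C(S_I+S_T)$.

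We have $\|f\|_2\le\|\Lambda x\|_2$ and, by telescoping,

$$\sum_{i\le I}f_i=-(W\Delta x)_{I+1},\qquad\sum_{i>T}f_i=(W\Delta x)_{T+1}.$$

Since $\Delta x_I=\Delta x_{T+1}=0$, the Cauchy–Schwarz inequality gives

$$\|\Delta x_j\|\le\min\{|j-I|,|j-T-1|\}^{1/2}\,\|\Lambda x\|_2.$$

By (2.1), both telescoped sums therefore have norm at most $C\|\Lambda x\|_2$. Substitution in (3.13) gives $\|\Lambda x\|_2^2\le C(S_I+S_T)$.

Finally, $\Delta^2m_i=-(\Lambda x)_{i-1}$ for $I+2\le i\le T$, and $\Delta^2m_{I+1}=-(\Lambda x)_I-\Delta m_I$. The claim follows. □

**Theorem 3.6.** *Let Assumption 3.1 hold, let $\varrho\ge0$, and let $\{m_i\}$ be generated by Algorithm 3.2. Suppose that $\sigma\mathcal L<\tau_-(\varrho)$, or that $\mathcal K$ is affine and $\sigma\mathcal L<\tau_+(\varrho)$. Put $\operatorname{res}(m)=\operatorname{dist}(0,(\mathcal J+\mathcal K)m)$. Then:*

*(i) $\{m_i\}$ converges weakly to a point of $Z$.*

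*(ii) $\operatorname{res}(m_i)=o(i^{-1/2})$. Moreover, with $C$ depending only on $\varrho$ and $\sigma\mathcal L$,*

$$\operatorname{res}(m_i)^2\le\frac{C\,\big(\operatorname{dist}(m_2,Z)^2+S_2\big)}{\sigma^2(i-1)}\qquad(i\ge2).$$

*(iii) If $\operatorname{dist}(m_i,Z)\le\mu\operatorname{res}(m_i)$ for some $\mu>0$ and all large $i$, then $\{m_i\}$ converges R-linearly in norm. This applies in particular when $\mathcal J+\mathcal K$ is strongly monotone.*

**Proof.** We first show that

$$Q_{I,T}\le CS_I\qquad(2\le I\le T).\tag{3.14}$$

Suppose for the moment that $\{m_i\}$ is bounded. Then $\{q_i\}$ and $\{S_i\}$ are bounded, so Lemma 3.5 gives $\sum\|\Delta^2m_i\|^2<\infty$. By (3.4), $S_i\to0$. For $T'\ge T$ we have $Q_{I,T}\le Q_{I,T'}\le C(S_I+S_{T'})$. Letting $T'\to\infty$ proves (3.14), with a constant independent of the bound on $\{m_i\}$.

In general, fix $T$ and $e\in Z$. Choose a closed ball $\Omega$ whose interior contains $e,m_2,\dots,m_T$, and let $N_\Omega$ be its normal cone operator. By Lemma 2.1, the pair $(\mathcal J+N_\Omega,\mathcal K)$ satisfies Assumption 3.1. From the same initial data, it generates a bounded sequence that agrees with $\{m_i\}$ up to index $T$. Since $C$ does not depend on the operators, (3.14) holds for the original sequence.

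Assertion (i) now follows from Lemma 3.3. The same lemma and (3.14) give

$$S_T\le CS_I\quad(T\ge I),\qquad\Sigma_I:=\sum_{i\ge I}S_i\le C\big(\operatorname{dist}(m_I,Z)^2+S_I\big).\tag{3.15}$$

Therefore

$$\sigma^2\operatorname{res}(m_T)^2\le\|\xi_T\|^2\le CS_T\le\frac{C\,\Sigma_I}{T-I+1}.$$

The choices $I=2$ and $I=\lceil T/2\rceil$ prove (ii).

Under the hypothesis of (iii), (3.15) gives $\Sigma_I\le C'S_I=C'(\Sigma_I-\Sigma_{I+1})$ for large $I$ and some $C'>1$. Hence $\Sigma_I$, and with it $\|\Delta m_I\|$, decays geometrically. This proves (iii). □

## 4. Test problems and sharpness of the step-size bounds

Let $\tau^*(\varrho)$ be the supremum of all $c$ such that Algorithm 3.2 converges weakly whenever $\sigma\mathcal L<c$, for every problem satisfying Assumption 3.1 and all initial data. Theorem 3.6 shows that $\tau^*\ge\tau_-$.

We identify $\mathbb R^2$ with $\mathbb C$. Multiplication by $a\in\mathbb C$ is maximal monotone when $\operatorname{Re}a\ge0$. If $|u|=1$ and $m_i=cu^{-i}$, then $q_i=m_i/(1+\varrho(1-u))$ satisfies the last line of Algorithm 3.2, and

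$$m_i-w_{i-1}=D(u)m_i,\qquad n_{i-1}=E(u)m_i.$$

Consequently, $\{m_i\}$ is an orbit of the algorithm provided that

$$\sigma\mathcal Kn_{i-1}=b\,n_{i-1}\ \text{ for all } i,\qquad\sigma\mathcal Jx=ax,\qquad a=-D(u)-bE(u),\qquad\operatorname{Re}a\ge0.\tag{4.1}$$

The same observation applies coordinatewise in $\mathbb C^2$.

### 4.1. Linear problems

The following construction extends the planar example of [8] to positive momentum.

**Theorem 4.1.** *Let $\varrho\ge0$.*

*(i) If $\sigma\mathcal L\ge\tau_+(\varrho)$, there are linear operators on $\mathbb R^2$ satisfying Assumption 3.1 for which Algorithm 3.2 has a nonconvergent orbit. Hence $\tau_+(\varrho)$ is the exact threshold for affine $\mathcal K$ and arbitrary maximal monotone $\mathcal J$.*

*(ii) If $\varrho\le\varrho_0$, then $\tau_-=\tau^*=\tau_+$. Thus, for these $\varrho$, weak convergence holds for all problems satisfying Assumption 3.1 and all initial data if and only if*

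$$\sigma\mathcal L<\min_{0<t<4}\ \frac1{\sqrt{t(4-t)}}\Big(\frac1{1+\varrho}+\frac{\varrho(1+2\varrho)}{1+\varrho(1+\varrho)t}\Big).$$

*(iii) For every $\varrho$, $\ 0.985\,\tau_+\le\tau_-\le\tau^*\le\tau_+$.*

**Proof.** (i) Choose $u\neq1$ on the unit circle so that $t=|1-u|^2$ minimizes $g/\chi$. By Lemma 2.4, there is $b$ with $\operatorname{Re}b\ge0$, $|b|\le\tau_+$ and $\operatorname{Re}(D(u)+bE(u))=0$. Let $\sigma\mathcal Kx=bx$, and define $\mathcal J$ by (4.1). Then $0\in Z$, and the orbit $m_i=u^{-i}$ does not converge. In particular, $\tau_-\le\tau^*\le\tau_+$.

(ii) For $\varrho\le\varrho_0$, the inequality $\chi(t)\ge\sqrt{t(4-t)}$ also gives $\tau_+\le\tau_-$.

(iii) Let $\varrho>\varrho_0$, so that $1+2\varrho>3.8$ and $k>3.36$.

Suppose first that $\nu_\varrho=1+3k$. Then $\varrho>2$, since for $\varrho\le2$ we have $(1+2\varrho)k(1+2k)-k^2\le9k^2+5k<(1+3k)^2$. Thus $k>6$, and

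$$\tau_-=\tfrac23g(4)\Big(1-\frac1{4(1+3k)}\Big).\tag{4.2}$$

As $\tau_+\le g(4)/\chi(4)=\frac23g(4)$, we get $\tau_-\ge\frac{75}{76}\tau_+>0.985\,\tau_+$.

Suppose next that $\nu=\nu_\varrho<1+3k$. Then $A_\nu=1+2\varrho$, so $g=\tau_-\psi_{k,\nu}$ by (2.4). Put $s=\nu^2/(1+5k+7k^2)$. The bounds $6.6k^2+3.8k\le\nu^2\le(1+3k)^2$ and $k>3.36$ give $0.9\le s\le9/7$. Therefore

$$\Big(\frac{\tau_+}{\tau_-}\Big)^2\le\frac{\psi_{k,\nu}(3)^2}{\chi(3)^2}=\frac{(1+s)^2}{4s}\Big(1+\frac{2+3k}{7(1+3k)^2}\Big)\le\frac{64}{63}\cdot1.0141<0.985^{-2}.\qquad\square$$

### 4.2. A nonlinear problem

For large momentum, the affine threshold is no longer valid for nonlinear operators. In the example below, a slow rotation and a nearly alternating oscillation sustain each other through a nonlinear coupling.

**Theorem 4.2.** *Let $\varrho\ge3$. Then $\tau_+(\varrho)=\frac23\big(\frac1{1+\varrho}+\frac\varrho{1+2\varrho}\big)$ and*

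$$\frac{10^{-5}}{\varrho^2}\le\tau_+(\varrho)-\tau^*(\varrho)\le\frac1{24\varrho^2}.\tag{4.3}$$

*More precisely, there is a problem on $\mathbb R^4$ satisfying Assumption 3.1, with $\sigma\mathcal L\le\tau_+(\varrho)-10^{-5}\varrho^{-2}$, for which Algorithm 3.2 has a nonconstant periodic orbit.*

**Proof.** *Step 1: the value of $\tau_+$.* By (2.2), $\frac12<g(4)\le\frac{19}{28}$. For $0<t\le2$ we have $g(t)\ge1$, so $g/\chi\ge\frac12>\frac23g(4)$. For $2\le t\le4$, using $k\ge12$ and $1+2\varrho\ge7$,

$$-\frac{g'(t)}{g(t)}=\frac{1+2\varrho}{(t+\frac1k)(t+\frac1k+1+2\varrho)}\ge\frac7{(t+\frac1{12})(t+\frac{85}{12})}\ge\frac7{t(t+\frac{15}2)}\ge\frac{1+t}{t(1+2t)}.$$

Hence $tg(t)/(2\sqrt{1+2t})$ is nonincreasing on $[2,4]$. This function is a lower bound for $g/\chi$, with equality at $t=4$. Thus $\tau_+=\frac23g(4)\in(\frac13,\frac12)$.

Also $\nu_\varrho=1+3k$, because $7k(1+2k)-k^2\ge(1+3k)^2$. So (4.2) gives the upper bound in (4.3).

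*Step 2: the forward operator.* Take $\sigma=1$. Let $G=g(0)$, so that $21\le G\le3\varrho^2$. Choose an odd integer $N\in[480G,480G+2]$, and put

$$\epsilon=\frac{\sqrt G}N,\qquad j=\frac{N+1}2,\qquad\beta=\tau_+-\frac1{20N}\ge\frac14.$$

For a positive integer $l$, define $\Pi_l(r\exp(\mathrm i\phi))=r\exp(\mathrm il\phi)$ for $r\ge0$, where $\mathrm i$ is the imaginary unit. This map is $l$-Lipschitz on $\mathbb C$, because $|\sin l\phi|\le l|\sin\phi|$. On $\mathbb C^2$ set

$$\mathcal K(x,y)=\Big(9\epsilon^2x-\epsilon\,\Pi_2(y),\ \ \beta y+\frac\epsilon j\,\Pi_j(x)\Big).$$

For two points $P=(x,y)$ and $P'=(x',y')$, put $X=|x-x'|$ and $Y=|y-y'|$. Then

$$\langle\mathcal KP-\mathcal KP',P-P'\rangle\ge9\epsilon^2X^2-3\epsilon XY+\beta Y^2\ge(3\epsilon X-Y/2)^2,$$

so $\mathcal K$ is monotone. The two components of $\mathcal KP-\mathcal KP'$ have moduli at most $9\epsilon^2X+2\epsilon Y$ and $\epsilon X+\beta Y$. Since $\epsilon^2\le1/(480N)$ and $N\le1441\varrho^2$, a Lipschitz constant of $\mathcal K$ is

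$$\mathcal L=\sqrt{\beta^2+5\epsilon^2+81\epsilon^4}\le\beta+12\epsilon^2\le\tau_+-\frac1{40N}\le\tau_+-\frac{10^{-5}}{\varrho^2}.$$

*Step 3: the orbit.* Let $\zeta=-\exp(\mathrm i\pi/N)$. Since $N$ is odd, $\zeta^N=1$ and $\zeta^{2j}=\zeta$. Put $u_1=\zeta^{-2}$, $u_2=\zeta^{-1}$ and

$$m_i=\Big(\frac{\zeta^{2i}}{30\epsilon E(u_1)},\ \frac{\zeta^i}{E(u_2)}\Big),\qquad\text{so that}\qquad n_{i-1}=\Big(\frac{\zeta^{2i}}{30\epsilon},\ \zeta^i\Big).$$

At each $n_{i-1}$, the operator $\mathcal K$ multiplies the two coordinates by

$$b^{(1)}=-21\epsilon^2,\qquad b^{(2)}=\beta+\frac1{15(N+1)}\ge\tau_++\frac1{80N}.$$

Define $\mathcal J(x,y)=(a^{(1)}x,a^{(2)}y)$ with $a^{(l)}=-D(u_l)-b^{(l)}E(u_l)$. By (4.1), it remains to check that $\operatorname{Re}a^{(l)}\ge0$. Write $t_l=|1-u_l|^2$.

For $l=1$ we have $t_1\le4\pi^2/N^2<40/N^2$. Hence $\operatorname{Re}E(u_1)\ge1$ and $\operatorname{Re}D(u_1)\le t_1G/2<20\epsilon^2$. Thus $\operatorname{Re}a^{(1)}>0$.

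For $l=2$ we have $4-t_2\le\pi^2/N^2<10/N^2$. Hence

$$-\operatorname{Re}E(u_2)\ge3-3(4-t_2)\ge3\Big(1-\frac{10}{N^2}\Big),\qquad\operatorname{Re}D(u_2)\le2g(4)=3\tau_+.$$

Since $N>800$,

$$\tfrac13\operatorname{Re}a^{(2)}\ge\Big(\tau_++\frac1{80N}\Big)\Big(1-\frac{10}{N^2}\Big)-\tau_+\ge\frac1{80N}-\frac{10}{N^2}>0.$$

So $\mathcal J$ is maximal monotone, $0\in Z$, and $\{m_i\}$ is a nonconstant $N$-periodic orbit. □

## 5. Results and discussion

**Corollary 5.1.** *Consider the class of problems satisfying Assumption 3.1.*

*(i) If $0<\varrho\le1$, then $\tau^*(\varrho)>\frac12$.*

*(ii) We have $\tau_-(\varrho)>\frac13$ for every $\varrho\ge0$. Algorithm 3.2 converges weakly for all problems, all initial data and all $\varrho\ge0$ if and only if $\sigma\mathcal L\le\frac13$.*

**Proof.** (i) By Theorem 4.1(ii), it suffices to show that $g(2+s)>\sqrt{1-s^2/4}$ for $|s|<2$. If $s\le1-\theta$, then (2.2) gives $g(2+s)\ge1$, with strict inequality at $s=0$. If $s>1-\theta$, we use $s-(1-\theta)\le s^2/(4(1-\theta))$ and $\theta\le\frac12$ to obtain

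$$1-g(2+s)\le\frac{\theta^2s^2}{4(1-\theta^2)}\le\frac{s^2}{12}<1-\sqrt{1-s^2/4}.$$

(ii) For $\varrho\le3$, Theorem 4.1(iii) and $\chi\le2$ give $\tau_-\ge0.985\,g(4)/2\ge0.985\cdot\frac{19}{56}>\frac13$. For $\varrho\ge3$, formula (4.2) reads

$$\tau_-=\frac{1+5\varrho+7\varrho^2+2\varrho^3}{2(1+4\varrho+6\varrho^2+3\varrho^3)}>\frac13.$$

Conversely, $\tau_+(\varrho)\to\frac13$ as $\varrho\to\infty$, so Theorem 4.1(i) excludes every $\sigma\mathcal L>\frac13$. □

Table 1 lists rounded values of the formulas in Definition 2.3.

**Table 1.** Bounds on $\sigma\mathcal L$.

| $\varrho$ | 0 | 0.125 | 0.5 | 0.58 | 1 | 1.4 | 2 | 3 | $\to\infty$ |
|---|---|---|---|---|---|---|---|---|---|
| $\tau_-$ | 0.5 | 0.5052 | 0.5224 | 0.5228 | 0.5157 | 0.5042 | 0.4824 | 0.4493 | 1/3 |
| $\tau_+$ | 0.5 | 0.5052 | 0.5224 | 0.5228 | 0.5157 | 0.5042 | 0.4872 | 0.4524 | 1/3 |

By Corollary 5.1(ii), the upper bound on $\varrho$ in [12, Theorem 3.4] can be deleted. For each positive $\varrho$ admitted by that theorem, the step-size range more than doubles. The interval on which our threshold is exact also contains the momentum values $0.7\le\varrho\le0.99$ used in the simulations of [12, Section 4].

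By Corollary 5.1(i), moderate momentum guarantees convergence at step sizes for which both (1.2) and (1.3) can fail [8]. This is a statement about stability. We do not claim that momentum improves the order of the convergence rate.

## 6. Conclusion and future research

Under Assumption 3.1, Algorithm 3.2 converges weakly for every momentum parameter when $\sigma\mathcal L<\tau_-(\varrho)$. Its last-iterate residual is then $o(i^{-1/2})$, and convergence is linear under an error bound. The threshold is determined exactly for $\varrho\le\varrho_0$, and for all $\varrho$ when $\mathcal K$ is affine.

For nonlinear $\mathcal K$ and $\varrho>\varrho_0$, we have not determined the exact threshold. We have located it within $1.5\%$, and shown that for $\varrho\ge3$ it lies below the affine threshold by an amount of order $\varrho^{-2}$. Its exact value in this range, and the momentum at which the two thresholds first separate, remain open.
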